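# The Collapse of Feedback in History-Dependent SA-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an agent can gain from its observations in a state-adversarial Markov decision process (SA-MDP) when both players may use the whole history. We consider $L$-Lipschitz dynamics driven by Gaussian noise of scale $\sigma$ per coordinate, with $A$ actions and arbitrary bounded rewards. In every dimension, perturbations of radius about $\sigma\max\{L,\sqrt A\}^k$ hold all randomized history-dependent policies to the return of a controller that commits to $k$ actions at a time. For additive noise, we determine the largest possible equilibrium advantage over open-loop control at radius $r$. It is $\Theta((r/\sigma)^{-\beta})$ for an explicit exponent $\beta$, up to a logarithmic factor at $L=1$. In stable systems, a nearly undetectable polynomial-time attack and an open-loop plan form an $\epsilon$-Nash equilibrium at a dimension-free radius. For these systems we also find what history is worth. A polynomial advantage requires both randomization and $\Theta(r^2/\sigma^2)$ memory states. If either is missing, the advantage is exponentially small in $r^2/\sigma^2$.

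## 1 Introduction

Memory is the natural defense against manipulated observations, because an agent that remembers can check each report against the earlier ones. In this work we determine how far that defense can go when the state is high-dimensional.

In an SA-MDP, an *adversary* sees the true state $s_t$ and shows an *agent* a report $o_t$ within distance $r$ of it. The agent then chooses one of $A$ actions. Our basic example has dynamics $s_t=f_0(s_{t-1},a_{t-1})+\sigma w_t$ in $\mathbb R^D$, where $f_0$ is Lipschitz and $w_t$ is standard Gaussian. One step of noise moves the state by about $\sigma\sqrt D$. An adversary with $r\ll\sigma\sqrt D$ must therefore leave almost all of that motion visible.

Kaplowitz et al. (2026) showed that history can change the equilibrium of an SA-MDP. Their solver enumerates states and takes roughly exponential time in the horizon, so it says little about large systems. We describe such systems through one observation: the adversary only needs to hide *which plan is better*. There are $A^k$ plans of length $k$, and their values can all be hidden at a cost that does not involve $D$. This leads to three results.

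1. A dimension-free perturbation is as harmful as withholding the state for $k$ steps, whatever memory, randomization or detector the agent uses.
2. The largest equilibrium advantage over open-loop control decays as a power of $r/\sigma$, and we find the exact exponent.
3. In stable systems, Markovian policies and deterministic history-dependent policies keep only an exponentially small advantage. We find, up to constants, how much memory the power law requires.

### 1.1 Related Work

SA-MDPs were introduced by Zhang et al. (2020). Zhang et al. (2021) trained recurrent policies against learned adversaries, and McMahan et al. (2024) studied the complexity of optimal attack and defense. Kaplowitz et al. (2026) compute history-dependent $\epsilon$-equilibria of finite SA-MDPs through one-sided partially observable games. Kumar et al. (2022) certify randomized policies against a total $\ell_2$ budget. Franzmeyer et al. (2024) introduced illusory attacks, which preserve the law of the observations. They construct them by learning, or by simulating a false trajectory from a symmetric initial state. Bai et al. (2017) analyze stealthy attacks on linear systems.

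For a single deterministic classification decision, concentration of measure makes adversarial examples unavoidable (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019), and they can be found efficiently (Etesami et al., 2020). Our noise model is the sequential analogue of the generative model of Fawzi et al. These arguments push an input across a known decision boundary. They do not cover an agent that looks now and decides later, at random, which feature to use. For such an agent the critical radius is exponentially larger.

Our main tool, Lemma 2.1, is a form of stochastic localization (Eldan, 2013). Klartag (2018) used controlled localization to split a Gaussian into Gaussians of low rank. Eldan et al. (2022) steered it so as to preserve the integral of a test function. El Alaoui and Montanari (2022) interpret localization as the release of a signal. Our lemma is a discrete variant that combines these ideas. We also use the state augmentation for delayed control (Altman and Nain, 1992), the martingale penalties of Brown et al. (2010), and the transportation argument of Marton (1986).

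Our contribution is the sequential attacks, the matching defenses, and the resulting laws for the equilibrium value and for memory. We know of no earlier dimension-free impossibility result for general history-dependent policies.

### 1.2 Background and Notation

Subscripts denote time, and $|\cdot|$ is the Euclidean norm. The state space $(S,d)$ is a Polish metric space. The action set $A_1$ has $A\ge2$ elements, the reward $R:S\times A_1\to[0,1]$ is Borel, and the discount factor is $\gamma\in(0,1)$. The proximity set $B(s)$ is the closed ball of radius $r$ around $s$.

**Definition 1.1 (Lipschitz SA-MDP).** Let $L,\sigma>0$. An SA-MDP is *$(L,\sigma)$-Lipschitz* if $s_t=f(s_{t-1},a_{t-1},w_t)$ for $t\ge0$, where $(s_{-1},a_{-1})$ is fixed and known, the $w_t$ are independent $\mathcal N(0,I_D)$ vectors, and
$$d\big(f(s,a,w),f(s',a,w')\big)\le L\,d(s,s')+\sigma|w-w'|. \tag{1}$$
It is *additive* if $S=\mathbb R^D$ with the Euclidean metric and $f(s,a,w)=f_0(s,a)+\sigma w$. It is *stable* if $L<1$.

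All SA-MDPs below are $(L,\sigma)$-Lipschitz. The definition includes uniform noise on a cube and strongly log-concave noise, since both are Lipschitz images of a Gaussian (Caffarelli, 2000).

As in Kaplowitz et al. (2026), the agent sees the reports and its own actions, but not the rewards. The adversary sees the states, its own reports and the past actions. Each player may use its whole history and a private random seed. We may assume that the adversary also sees $w_t$, because drawing $w_t$ from its conditional law given $(s_{t-1},a_{t-1},s_t)$ produces the same joint distribution. Write
$$V(\pi_1,\pi_2)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad \underline V_r=\sup_{\pi_1}\inf_{\pi_2}V,\qquad \overline V_r=\inf_{\pi_2}\sup_{\pi_1}V .$$
We bound $\overline V_r$ from above and $\underline V_r$ from below, so no minimax theorem is needed. A pair of policies is an *$\epsilon$-Nash equilibrium* if neither player can gain more than $\epsilon$ by deviating.

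**Definition 1.2 (Benchmarks).** Consider an unattacked controller that chooses $a_t$ from an independent seed and part of the noise. Its optimal return is

- $V_{\rm open}$ if it sees no noise;
- $V_{{\rm delay}(k)}$ if it sees $w_0,\dots,w_{t-k}$;
- $V_{{\rm chunk}(k)}$ if it sees $w_0,\dots,w_{k\lfloor t/k\rfloor-1}$.

The second controller learns each state $k$ steps late. The third looks once and then commits to its next $k$ actions. Both choose their first $k$ actions blindly. With $H=1/(1-\gamma)$, it follows that
$$V_{\rm open}\le V_{{\rm delay}(k)}\le V_{{\rm chunk}(k)}\le V_{\rm open}+H\gamma^k. \tag{2}$$
A *plan* is a fixed sequence of actions. An optimal infinite plan exists by compactness, and it earns $V_{\rm open}$ against every attack. Hence it forms an $\epsilon$-Nash equilibrium with any attack that holds all policies to $V_{\rm open}+\epsilon$.

Throughout, we put
$$\lambda=\max\{L,\sqrt A\},\qquad \Lambda_j=\Big(\sum_{i=0}^jL^{2i}\Big)^{1/2},\qquad \tau(\delta)=1+\sqrt{2\log(1/\delta)} .$$
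Fix the actions and $s_{t-1}$. By (1) and Cauchy–Schwarz, $s_{t+j}$ is a $\sigma\Lambda_j$-Lipschitz function of $(w_t,\dots,w_{t+j})$.

We use Gaussian concentration in the following form (Boucheron et al., 2013). A $K$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{\eta(h-\mathbb Eh)}\le e^{\eta^2K^2/2}$ for all $\eta$. Consequently, the maximum of $m$ such centered functions has mean at most $K\sqrt{2\log m}$.

## 2 Theoretical results

Section 2.1 shows how to hide finitely many expectations with a small perturbation. Section 2.2 turns this into attacks on all history-dependent policies. Section 2.3 gives the sharp law for the equilibrium value, and Section 2.4 measures the worth of memory. Section 2.5 makes the attack efficient. Full proofs are in the appendices.

### 2.1 Hiding Finitely Many Expectations

To hide $N$ linear functions of a Gaussian vector, one withholds its projection on an $N$-dimensional subspace. Arbitrary functions can be hidden at essentially the same cost.

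**Lemma 2.1 (Hiding).** *Let $w\sim\mathcal N(0,I_n)$, let $F_1,\dots,F_N:\mathbb R^n\to[0,1]$ be Borel, and let $\zeta\in(0,1)$. There is a randomized map from $w$ to a signal $Z=(Y,\Sigma)$ with the following properties.*

*(a) Given $Z$, the law of $w$ is $\mathcal N(Y,\Sigma)$, where $0\prec\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le N+1$.*

*(b) For every $i$, we have $\mathbb E\big|\mathbb E[F_i(w)\mid Z]-\mathbb EF_i(w)\big|\le\zeta$.*

*(c) Let the decoy $\tilde w$ be a fresh sample from $\mathcal N(Y,\Sigma)$. Then $(w,\tilde w)$ is exchangeable, and (b) holds with $\tilde w$ in place of $Z$.*

*(d) Both $X=|w-Y|$ and $X=|w-\tilde w|/\sqrt2$ satisfy $\mathbb Ee^{\eta(X-\sqrt N-1)}\le e^{\eta^2/2}$ for $\eta\ge0$. Hence $\mathbb P(X>\sqrt N+\tau(\delta))\le\delta$.*

*The map uses $\operatorname{poly}(n,N,1/\zeta)$ real operations and Gaussian samples. It needs only unbiased $[0,1]$-valued estimates of the $F_i$.*

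### 2.2 Reducing Every Policy to Control Without Feedback

Our first main theorem gives attacks that do not depend on the agent's policy.

**Theorem 2.2.** *Let $k\ge1$ and $\delta_0,\dots,\delta_{k-1}\in(0,1)$. If $r\ge\sigma\Lambda_j\big(A^{(k-j)/2}+\tau(\delta_j)\big)$ for all $0\le j<k$, then*
$$\overline V_r\le V_{{\rm chunk}(k)}+\frac H{1-\gamma^k}\sum_{j<k}\gamma^j\delta_j .$$
*In particular, if $r\ge\sqrt2\,\sigma(1+\tau(\delta))\lambda^k$, the hypothesis holds with $\delta_j=\delta^{k-j}$, and $\overline V_r\le V_{{\rm chunk}(k)}+H^2\delta$.*

Within a block of $k$ steps, the adversary keeps the agent's posterior Gaussian and freezes the value of every plan that is still available. The dynamics may stretch the hidden directions by a factor $L$ per step. Meanwhile each action divides the number of available plans by $A$, which lets the adversary release directions. These two effects together give the base $\lambda$.

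A second attack maintains a constant delay. In stable systems it also leaves almost no statistical trace.

**Theorem 2.3.** *Let $k\ge1$, $\delta\in(0,1)$ and $\ell=\sum_{j<k}L^j$. If $r\ge\sqrt2\,\sigma\ell\big(A^{k/2}+\tau(\delta)\big)$, then*
$$\overline V_r\le V_{{\rm delay}(k)}+H^2\delta .$$
*Suppose that $L<1$ and the hypothesis holds with $\ell=1/(1-L)$. Then attacks approaching this bound can be chosen so that, for every policy and every $T$, the law of the first $T$ reports and actions is within total variation $T\delta$ of its unattacked law.*

Here the adversary replaces each noise vector by a decoy. Which functions it hides depends on the true state, and this might seem to leak that state. However, the decoy is standard Gaussian whichever functions are hidden, so later decoys reveal nothing about earlier noise.

Neither radius depends on $D$. For a given error, the horizon enters only through $\sqrt{\log H}$. For fixed $A$, $L$ and $\delta$, a perturbation equal to any fixed fraction of the natural one-step motion $\sigma\sqrt D$ imposes a delay of order $\log D$.

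### 2.3 The Sharp Law for the Equilibrium Value

Define
$$\beta=\begin{cases}\dfrac{2\log(1/(\gamma L))}{\log A},&L<1,\\[2ex] \dfrac{2\log(1/\gamma)}{\log A},&1\le L\le\sqrt A,\\[2ex] \dfrac{\log(1/\gamma)}{\log L},&L>\sqrt A.\end{cases}$$

**Theorem 2.4.** *There are constants $c,C>0$, depending only on $A$, $L$ and $\gamma$, such that the following hold for all $r\ge\sigma$.*

*(a) Every additive SA-MDP, in every dimension, satisfies $\overline V_r-V_{\rm open}\le C(r/\sigma)^{-\beta}$. Thus an optimal open-loop plan belongs to an $\epsilon$-Nash equilibrium whenever $\epsilon>C(r/\sigma)^{-\beta}$.*

*(b) If $L\ne1$, some additive SA-MDP satisfies $\underline V_r-V_{\rm open}\ge c(r/\sigma)^{-\beta}$. If $L=1$, the same holds after dividing the right side by $\sqrt{\log(2r/\sigma)}$.*

The law changes at $L=\sqrt A$. Below this point the agent's best protection is the unpredictability of its future actions. Above it, the best protection is the instability of the system, which magnifies differences until they exceed the radius.

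### 2.4 How Much History Matters

A policy has *$M$ memory states* if it draws $(a_t,\mu_{t+1})$ from a kernel $\pi_t(\cdot\mid o_t,\mu_t,a_0,\dots,a_{t-1})$, where $\mu_t\in\{1,\dots,M\}$. The time and the past actions are free of charge. The case $M=1$ contains all Markovian policies.

**Theorem 2.5.** *Let $k\ge1$ and $\delta\in(0,1)$.*

*(a) If $\pi_1$ has $M$ memory states and $r\ge\sqrt2\,\sigma\Lambda_{k-1}\big(\sqrt{AM}+\tau(\delta)\big)$, then*
$$\inf_{\pi_2}V(\pi_1,\pi_2)\le V_{{\rm delay}(k)}+H^2\delta.$$

*(b) If $L<1$, if $\pi_1$ is deterministic with arbitrary memory, and if $r\ge\frac\sigma{1-L}\big(\sqrt{2k\log A}+3\tau(\delta)\big)$, then*
$$\inf_{\pi_2}V(\pi_1,\pi_2)\le V_{{\rm delay}(k)}+2H^2\delta.$$

*(c) For stable additive SA-MDPs there are $c,C>0$, depending only on $A$, $L$ and $\gamma$, with the following property. A policy that is deterministic, or has at most $cr^2/\sigma^2$ memory states, guarantees at most $V_{\rm open}+Ce^{-cr^2/\sigma^2}$. In contrast, the power law of Theorem 2.4(b) is attained by a randomized policy with at most $49r^2/\sigma^2$ memory states.*

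For fixed $L<1$ and $\delta$, the radii compare as follows.

| Policy class | Radius that imposes delay $k$ |
|---|---|
| Markovian | $O(\sigma\sqrt A)$, for every $k$ |
| $M$ memory states | $O(\sigma\sqrt{AM})$, for every $k$ |
| Deterministic, full history | $O(\sigma\sqrt{k\log A})$ |
| Randomized, full history | $O(\sigma A^{k/2})$ |

Proposition 3.1 shows that the last row is tight, and that the second is tight when $M$ is a power of $A$.

### 2.5 Algorithm

In stable additive systems the adversary needs only a simulator. For $u\in A_1^k$, let $U_k(s,u)$ be the expected discounted reward of playing $u$ from state $s$. One rollout gives an unbiased estimate of it.

**Algorithm 1 (Decoy attack).** Set $o_{-1}=s_{-1}$. At each time $t\ge0$:

1. Recover $w_t=(s_t-f_0(s_{t-1},a_{t-1}))/\sigma$.
2. Use Lemma 2.1 to draw a decoy $\tilde w_t$ for the functions $w\mapsto U_k(f(s_{t-1},a_{t-1},w),u)/k$, where $u\in A_1^k$.
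3. Report $o_t=f(o_{t-1},a_{t-1},\tilde w_t)$ if it lies in $B(s_t)$. Otherwise report truthfully from now on.

**Theorem 2.6.** *Consider a stable additive SA-MDP and $\epsilon\in(0,1)$. Let $k\ge1$ be least with $L^k\sqrt{\log A}\le(1-L)\epsilon/3$, and put $\delta=\epsilon/(3H)$ and $\zeta=\epsilon/(3kA^k)$. If*
$$r\ge\frac{\sqrt2\,\sigma}{1-L}\big(A^{k/2}+\tau(\delta)\big),$$
*then Algorithm 1 and an optimal open-loop plan form an $\epsilon H$-Nash equilibrium. The attack satisfies the total variation bound of Theorem 2.3. For fixed $A$ and $L$, it uses $\operatorname{poly}(D,1/\epsilon)$ operations and simulator calls per step, independently of $H$.*

The error $\epsilon H$ corresponds to an error of $\epsilon$ per step.

## 3 Examples

### 3.1 An SA-MDP Where History Matters Exponentially

Fix $k\ge1$. The state has a coordinate $s(u)$ for each word $u$ over $A_1$ of length between $1$ and $k$. Set $s_{-1}=0$ and
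$$f_0(s,a)(u)=\begin{cases}L\,s(au),&u\text{ has length less than }k,\\0,&u\text{ has length }k,\end{cases}\qquad R(s,a)=\mathbf 1\{s(a)>0\}.$$
This is an additive $(L,\sigma)$-Lipschitz SA-MDP. The coordinate $s(u)$ forecasts the reward at the end of the plan $u$. Put $\omega_k=L^{k-1}/\Lambda_{k-1}$.

**Proposition 3.1.** *In this SA-MDP, $V_{\rm open}=V_{{\rm delay}(k)}=H/2$. If $r\le\sigma A^{k/2}/7$, then a policy with $A^{k-1}$ memory states guarantees $H/2+\gamma^{k-1}\omega_k/12$.*

The agent secretly chooses two plans, compares their forecasts in the first report, and remembers the outcome. By the time its actions disclose which forecasts it used, the adversary can no longer change them.

### 3.2 An Unstable SA-MDP

Let $S=\mathbb R$, $s_{-1}=0$ and $f_0(s,a)=Ls$. One action pays $\mathbf 1\{s>0\}$, and the others pay $\mathbf 1\{s\le0\}$.

**Proposition 3.2.** *Here $V_{\rm open}=H/2$. If $r\le\sigma L^{k-1}/4$, then $\underline V_r\ge H/2+\gamma^{k-1}/4$.*

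For small enough $\gamma$, the gains in both propositions exceed the term $H\gamma^k$ in (2). Hence the base $\lambda$ in Theorem 2.2 cannot be lowered.

### 3.3 Limitations

We assume finitely many actions and unobserved rewards. The initial state must also come from the noise model, which excludes the Freeway instance of Kaplowitz et al. (2026). Finite models obtained by rounding are covered by Theorems 2.2, 2.3 and 2.5(a,b), whose proofs use (1) only to bound $d(o_t,s_t)$. If (1) holds up to an additive error $e$, it suffices to enlarge $r$ by $e\sum_{j<k}L^j$ when $L\ge1$, and by $e/(1-L)$ when $L<1$.

When $L\ge1$ and $\gamma$ is close to one, $\beta$ is small, and Theorems 2.2 and 2.3 are the informative statements. Theorem 2.6 computes the attack, but not the optimal plan. Enumerating plans up to length $H\log(1/\epsilon)$ is polynomial in $1/\epsilon$ only for fixed $A$ and $\gamma$.

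Two quantitative gaps remain. One is the logarithmic factor at $L=1$. The other is the radius for a constant delay when $L>1$, whose growth rate lies between $\lambda^k$ and $(L\sqrt A)^k$.

## 4 Conclusions

In a Lipschitz SA-MDP, the cost of removing feedback is bounded in terms of the number of plans and the stability of the dynamics, whatever the dimension. In stable systems, memory and randomization together make this cost exponential in the number of steps removed, while neither does so alone. Even together, they preserve at most a polynomially decaying advantage over open-loop control in additive models. Finding the corresponding law for continuous actions or observed rewards is a natural next step.

## Impact Statement

These results limit what robust training and anomaly detection can promise. The attack could be misused, although it requires the true state and a model of the environment. For system designers, the results suggest checking how a controller performs under sensor delay and authenticating the sensors it cannot do without.

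## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

We split $w$ into small independent pieces. We reveal each piece except in the directions that would change one of the $N$ expectations to first order.

**Splitting.** Put $\theta=\zeta/(2\sqrt{1+\log n})$, $\kappa=\sqrt{1-\theta^2}$ and $J=\lceil\theta^{-2}\log n\rceil$. Let $x_0=w$. With fresh standard Gaussians $z_j$, define
$$g_j=\theta x_{j-1}+\kappa z_j,\qquad x_j=\kappa x_{j-1}-\theta z_j\qquad(1\le j\le J).$$
This transformation is orthogonal, so $g_1,\dots,g_j,x_j$ are independent standard Gaussians. Since $x_{j-1}=\theta g_j+\kappa x_j$, we have
$$w=\sum_{l\le j}c_lg_l+\kappa^jx_j,\qquad c_l=\theta\kappa^{l-1}.$$

**The posterior.** At step $j$ we choose an orthogonal projection $\Pi_j$ of rank at most $N$, using only previously revealed data and fresh randomness. We then reveal $\Pi_j$ and $(I-\Pi_j)g_j$. Let $\mathcal G_j$ be the $\sigma$-field of the data revealed through step $j$.

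Given $\mathcal G_j$, the vectors $\Pi_1g_1,\dots,\Pi_jg_j,x_j$ are independent centered Gaussians with covariances $\Pi_1,\dots,\Pi_j,I$. This follows by induction, since complementary orthogonal projections of a standard Gaussian are independent. Hence the conditional law of $w$ is $\mathcal N(Y_j,\Xi_j+\kappa^{2j}I)$, where
$$Y_j=\sum_{l\le j}c_l(I-\Pi_l)g_l,\qquad \Xi_j=\sum_{l\le j}c_l^2\Pi_l .$$
Output $Y=Y_J$ and $\Sigma=\Xi_J+\kappa^{2J}I$. The conditional law given $\mathcal G_J$ depends only on $Z=(Y,\Sigma)$, so it is also the conditional law given $Z$. Since $\sum_lc_l^2+\kappa^{2J}=1$ and $n\kappa^{2J}\le1$, part (a) follows.

**The projections.** At step $j$, for each $F\in\{F_1,\dots,F_N\}$, define
$$h(x)=\mathbb E_zF\big(Y_{j-1}+\Xi_{j-1}^{1/2}z+\kappa^{j-1}x\big),\qquad v=\mathbb E_x[x\,h(x)],$$
where $x$ and $z$ are independent standard Gaussians. Let $\hat v$ be the average of $\lceil n/\theta^2\rceil$ independent samples of $x\,F(Y_{j-1}+\Xi_{j-1}^{1/2}z+\kappa^{j-1}x)$. Each sample has second moment at most $n$, so $\mathbb E|\hat v-v|^2\le\theta^2$. The same holds with an unbiased $[0,1]$-valued estimate in place of $F$. Let $\Pi_j$ project onto the span of the $N$ vectors $\hat v$. Then $|(I-\Pi_j)v|\le|\hat v-v|$.

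**The leak.** Consider the martingale $m_j=\mathbb E[F(w)\mid\mathcal G_j]$. The operator $h\mapsto\mathbb E_xh(\theta\,\cdot+\kappa x)$ multiplies the Hermite component of degree $p$ by $\theta^p$. Therefore
$$\mathbb E[F(w)\mid\mathcal G_{j-1},\Pi_j,g_j]=m_{j-1}+\theta\langle v,g_j\rangle+e_j,\qquad \mathbb Ee_j^2\le\theta^4 .$$
Conditioning on $\mathcal G_j$ gives
$$m_j-m_{j-1}=\theta\langle(I-\Pi_j)v,g_j\rangle+\mathbb E[e_j\mid\mathcal G_j].$$
Each term on the right has $L^2$ norm at most $\theta^2$. Martingale increments are orthogonal, so
$$\mathbb E(m_J-m_0)^2\le4J\theta^4\le4\theta^2(1+\log n)=\zeta^2 .$$
This proves (b).

**The decoy.** Given $Z$, the vectors $w$ and $\tilde w$ are independent with the same law. They are therefore exchangeable, and $\mathbb E[F(w)\mid\tilde w]=\mathbb E[m_J\mid\tilde w]$. Jensen's inequality gives (c).

Given $Z$, both variables in (d) are distributed as $|\Sigma^{1/2}z|$. This is a $1$-Lipschitz function of $z$ with mean at most $\sqrt{N+1}\le\sqrt N+1$. Gaussian concentration and Chernoff's bound give (d).

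The construction has polynomially many explicit steps. It is also jointly Borel in any parameters on which the $F_i$ depend in a Borel way, so we may apply it conditionally. ∎

### A.2 Proof of Theorem 2.2

**Enforcing the radius.** Here and below we first describe an *unconstrained* attack, which may leave $B(s_t)$. Let $T^*$ be the first time it does so. Switching to truthful reports from time $T^*$ onward makes the attack feasible. The two plays agree before $T^*$, so the return changes by at most
$$H\,\mathbb E\gamma^{T^*}\le H\sum_t\gamma^t\,\mathbb P\big(d(o_t,s_t)>r\big), \tag{3}$$
where the probabilities refer to the unconstrained attack.

**The benchmark.** Let $W(s,a)\in[0,H]$ be the value of $V_{{\rm chunk}(k)}$ when $(s_{-1},a_{-1})=(s,a)$. For $u\in A_1^k$, let $s^u_j$ denote the states reached under $u$, and put
$$G_u(w_0,\dots,w_{k-1})=\sum_{j<k}\gamma^jR(s^u_j,u_j)+\gamma^kW(s^u_{k-1},u_{k-1})\in[0,H].$$
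The Bellman equation for blocks is $W(s,a)=\max_u\mathbb EG_u$.

**The attack.** We describe one block and number its steps $0,\dots,k-1$. Let $\mathcal P_{-1}$ contain the agent's seed and everything that happened before the block. At step $j$ the adversary creates a signal $Z_j$. Let $\mathcal P_j$ be generated by $\mathcal P_{j-1}$ and $Z_j$, and write $x_j=(w_0,\dots,w_j)$.

We maintain the invariant that, given $\mathcal P_{j-1}$, the vector $x_j$ has law $\mathcal N(y,\Gamma)$ with $0\prec\Gamma\preceq I$, and that the adversary knows $y$ and $\Gamma$. For $j=0$ this holds with $y=0$ and $\Gamma=I$.

At step $j$, apply Lemma 2.1 to the standard Gaussian $\xi=\Gamma^{-1/2}(x_j-y)$. Use one function for each of the $A^{k-j}$ plans $u$ that extend $a_0,\dots,a_{j-1}$, namely $G_u/H$ averaged over $w_{j+1},\dots,w_{k-1}$. Let $Z_j=(Y,\Sigma)$ be the signal. Given $\mathcal P_j$, the vector $x_j$ is Gaussian with mean $\hat x_j=y+\Gamma^{1/2}Y$ and covariance $\Gamma^{1/2}\Sigma\Gamma^{1/2}\preceq I$. Appending the independent vector $w_{j+1}$ restores the invariant.

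The report $o_j$ is the state that the played actions would produce if the noise in the block were $\hat x_j$. Thus $o_j$ and $a_j$ are $\mathcal P_j$-measurable. Moreover,
$$d(o_j,s_j)\le\sigma\Lambda_j|x_j-\hat x_j|\le\sigma\Lambda_j|\xi-Y|.$$
By Lemma 2.1(d), this exceeds $r$ with probability at most $\delta_j$.

**The return.** Put $m_j(u)=\mathbb E[G_u\mid\mathcal P_j]$, and let $\mathbf a$ be the plan actually played. At every step, $\mathbf a$ is among the plans being hidden. Summing Lemma 2.1(b) over those plans gives
$$\mathbb E\big[\,|m_j(\mathbf a)-m_{j-1}(\mathbf a)|\ \big|\ \mathcal P_{-1}\big]\le A^kH\zeta.$$
The plan $\mathbf a$ is $\mathcal P_{k-1}$-measurable, and $m_{-1}(u)\le W(s_{-1},a_{-1})$ for all $u$. Therefore
$$\mathbb E[G_{\mathbf a}\mid\mathcal P_{-1}]=\mathbb E[m_{k-1}(\mathbf a)\mid\mathcal P_{-1}]\le W(s_{-1},a_{-1})+kA^kH\zeta .$$
Telescoping over the blocks bounds the return of every policy by $V_{{\rm chunk}(k)}+kA^kH^2\zeta$. Apply (3) and let $\zeta\to0$ to obtain the first claim.

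For the second claim, $\lambda^2\ge2$ implies $\Lambda_j\le\sqrt2\lambda^j$. Also, for $i\ge1$,
$$\tau(\delta^i)\le\sqrt i\,\tau(\delta)\le A^{i/2}\tau(\delta). \tag{4}$$
Taking $i=k-j$ verifies the hypothesis. Since $\delta_j\le\delta$, the error is at most $H^2\delta$. ∎

### A.3 Proof of Theorem 2.3

**A pathwise inequality.** The delayed problem is an MDP whose state is $s_t$ together with the committed actions $\mathbf a_t=(a_t,\dots,a_{t+k-1})$. Its value function $U$ takes values in $[0,H]$ and satisfies
$$U(s,u)=R(s,u_0)+\gamma\max_{b\in A_1}\bar U\big(s,u_0,(u_1,\dots,u_{k-1},b)\big),\qquad \bar U(s,a,u)=\mathbb E\,U(f(s,a,w),u).$$
Moreover, $V_{{\rm delay}(k)}=\max_u\bar U(s_{-1},a_{-1},u)$.

Put $\Delta_t(u)=U(s_t,u)-\bar U(s_{t-1},a_{t-1},u)$. Along any play,
$$R(s_t,a_t)\le U(s_t,\mathbf a_t)-\gamma\bar U(s_t,a_t,\mathbf a_{t+1}).$$
Summing with weights $\gamma^t$ gives
$$\sum_t\gamma^tR(s_t,a_t)\le V_{{\rm delay}(k)}+\sum_t\gamma^t\Delta_t(\mathbf a_t). \tag{5}$$

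**The attack.** At time $t$, draw a decoy $\tilde w_t$ of $w_t$ for the $A^k$ functions $w\mapsto U(f(s_{t-1},a_{t-1},w),u)/H$. Report the state produced by the played actions when $w_i$ is replaced by $\tilde w_i$ for all $i>t-k$. In the second case of the theorem, replace every $w_i$, so that $o_t=f(o_{t-1},a_{t-1},\tilde w_t)$ with $o_{-1}=s_{-1}$.

**The return.** Let $\mathcal F_t$ contain the agent's seed, and the noise and the adversary's randomness through time $t$. Given $\mathcal F_{t-1}$, the decoy $\tilde w_t$ is standard Gaussian. Hence the sequence $(\tilde w_i)_{i>t}$ is i.i.d. and independent of $\mathcal F_t$.

The reports up to time $t+k-1$ use true noise only up to time $t-1$. So $\mathbf a_t$ is determined by $\mathcal F_{t-1}$ and $\tilde w_t,\dots,\tilde w_{t+k-1}$. For fixed $u$, the variable $\Delta_t(u)$ is $\mathcal F_t$-measurable, and therefore
$$\mathbb E[\Delta_t(u)\mid\mathcal F_{t-1},\tilde w_t,\dots,\tilde w_{t+k-1}]=\mathbb E[\Delta_t(u)\mid\mathcal F_{t-1},\tilde w_t].$$
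By Lemma 2.1(c), the right side has $L^1$ norm at most $H\zeta$. Multiplying by $\mathbf 1\{\mathbf a_t=u\}$ and summing over $u$ gives
$$\mathbb E\,\Delta_t(\mathbf a_t)\le A^kH\zeta. \tag{6}$$
By (5), every policy earns at most $V_{{\rm delay}(k)}+A^kH^2\zeta$.

**The radius.** Let $X_i=|w_i-\tilde w_i|/\sqrt2$, with $X_i=0$ for $i<0$. By (1),
$$d(o_t,s_t)\le\sqrt2\,\sigma\ell\sum_j\frac{L^j}{\ell}X_{t-j},$$
where $0\le j<k$ in the first case and $j\ge0$ in the second. The weights sum to one. By convexity of the exponential, the weighted sum obeys the moment bound of Lemma 2.1(d). Thus $\mathbb P(d(o_t,s_t)>r)\le\delta$. Apply (3) and let $\zeta\to0$.

**Detection.** In the second case, the unconstrained reports follow the true dynamics with i.i.d. Gaussian noise that is independent of the agent's seed. Reports and actions therefore have exactly their unattacked law. The switch to truthful reports occurs within $T$ steps with probability at most $T\delta$. ∎

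### A.4 Proof of Theorem 2.4

We first show that old information has little value in a stable system. For a fixed infinite plan $u$, let $\phi_t(u,w)$ be the reward at time $t$ under $u$, averaged over all $w_i$ with $i>t-k$.

**Lemma A.1.** *In a stable additive SA-MDP, let $a$ be a random action sequence that may depend arbitrarily on the noise sequence $w$. Then*
$$\mathbb E\sum_t\gamma^t\phi_t(a,w)\le V_{\rm open}+\frac{HL^k\sqrt{\log A}}{1-L}.$$
*If $a_0,\dots,a_{k-1}$ are constant, the last term may be multiplied by $\gamma^k$.*

*Proof.* The total variation distance between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ is at most $|x-x'|/(\sigma\sqrt{2\pi})$. Since $\phi_t$ averages over $w_t$, we obtain
$$|\phi_t(u,w)-\phi_t(u,w')|\le\frac1{\sqrt{2\pi}}\sum_{i\le t-k}L^{t-i}|w_i-w_i'| .$$
Fix $T\ge1$. Let $n_T=T$ in the first case and $n_T=\max\{T-k,0\}$ in the second. The function $\sum_{t<T}\phi_t(u,\cdot)$ involves at most $n_T$ noise vectors. Its Lipschitz constant is therefore at most $\sqrt{n_T}\,L^k/((1-L)\sqrt{2\pi})$.

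At most $A^{n_T}$ prefixes of length $T$ can occur. Put $\bar\phi_t(u)=\mathbb E\phi_t(u,w)$ for fixed $u$. The Gaussian maximal inequality gives
$$\mathbb E\sum_{t<T}\big(\phi_t(a,w)-\bar\phi_t(a)\big)\le n_T\,\frac{L^k\sqrt{\log A}}{1-L}.$$
Multiply by $(1-\gamma)\gamma^{T-1}$ and sum over $T$. The left side becomes the discounted sum. The weighted sum of $n_T$ is $H$ in the first case and $\gamma^kH$ in the second. Finally, $\sum_t\gamma^t\bar\phi_t(u)\le V_{\rm open}$ for every $u$. ∎

Fix the seed of a delayed controller. Its first $k$ actions are then constant, and its expected reward at time $t$ is $\mathbb E\phi_t(a,w)$. Hence, in the stable additive case,
$$V_{{\rm delay}(k)}\le V_{\rm open}+\frac{H\sqrt{\log A}}{1-L}(\gamma L)^k. \tag{7}$$

Now put $\rho=r/\sigma$ and $\alpha=\gamma\min\{L,1\}=\lambda^{-\beta}$. All constants below depend only on $A$, $L$ and $\gamma$.

**Part (a).** We claim that $\rho\ge C_1\lambda^k$ implies $\overline V_r-V_{\rm open}\le C_2\alpha^k$.

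If $L\ge1$, use Theorem 2.2 with $\delta_j=(\gamma/2)^{k-j}$. Then $\sum_j\gamma^j\delta_j\le\gamma^k$, and (2) gives the claim. If $L<1$, use Theorem 2.3 with $\delta=\alpha^k$. By (4), the required radius is $O(\sigma A^{k/2})$, and (7) gives the claim.

Choose the largest admissible $k$. Then $\lambda^{k+1}>\rho/C_1$, so $\alpha^k=O(\rho^{-\beta})$. If no $k\ge1$ is admissible, then $\rho$ is bounded and the trivial bound $H$ suffices.

**Part (b).** Suppose that $L\le\sqrt A$. Use Proposition 3.1 with the least $k$ such that $A^{k/2}\ge7\rho$. Then $\alpha^{k-1}\ge(7\rho)^{-\beta}$. Since $\omega_k^{-2}=\sum_{j<k}L^{-2j}$, we have $\omega_k\ge c\min\{L,1\}^{k-1}$ when $L\ne1$. When $L=1$, we have $\omega_k=k^{-1/2}$ with $k=O(\log2\rho)$. This gives the stated bounds.

If $L>\sqrt A$, use Proposition 3.2 with the least $k$ such that $L^{k-1}\ge4\rho$. Then $\gamma^{k-1}\ge(4L\rho)^{-\beta}$. ∎

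### A.5 Proof of Theorem 2.5

**Part (a).** The adversary redraws the last $k$ noise vectors at every step, and hides the law of the agent's next action and memory state.

Split the noise up to time $t$ into the old part $y_t=(w_i)_{0\le i\le t-k}$ and the recent part $x_t$. For an action word $h\in A_1^t$, let $s^h_t(y_t,x_t)$ be the resulting state.

We define distributions $q_t$ on pairs $(h,\mu)$ recursively, starting from the law $q_0$ of the initial memory. Write $q_t(h)$ for the marginal and $q_t(\mu\mid h)$ for the conditional law, chosen arbitrarily when $q_t(h)=0$. Put
$$F^h_{a,\mu'}(x)=\sum_\mu q_t(\mu\mid h)\,\pi_t\big(a,\mu'\mid s^h_t(y_t,x),\mu,h\big),\qquad q_{t+1}(ha,\mu')=q_t(h)\,\mathbb E_xF^h_{a,\mu'}(x),$$
where $x$ is standard Gaussian. By induction, $q_t$, $F^h$ and $q_{t+1}$ depend on the noise only through $y_t$. Also $\sum_aq_{t+1}(ha)=q_t(h)$. So playing $a$ with probability $q_{t+1}(ha)/q_t(h)$ defines a $k$-delayed controller. Given the noise, its action word has law $q_t(h)$.

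After the actions $h$, the adversary applies the map of Lemma 2.1 to $x_t$, with the $AM$ functions $F^h_{a,\mu'}$ and fresh randomness. This produces a decoy $\tilde x$. It reports $s^h_t(y_t,\tilde x)$ if that is feasible, and the true state otherwise. Let $\hat x$ equal $\tilde x$ in the first case and $x_t$ in the second.

Fix a word $h$ and a value of $y_t$, and average over a standard Gaussian $x_t$. We do not condition on $h$ being played. By Lemma 2.1(d), the decoy is infeasible with probability at most $\delta$. Exchangeability in Lemma 2.1(c) then gives
$$\mathbb E\,\big\|\mathbb E[F^h(\hat x)\mid x_t]-\mathbb E_xF^h(x)\big\|_{\rm TV}\le\delta+AM\zeta, \tag{8}$$
where $F^h$ is viewed as a probability vector.

Now fix the whole noise sequence. Under the attack, the pair consisting of the action word and the memory is a Markov chain. Write $K_t$ for its kernels and $p_t$ for its laws, so that $p_0=q_0$. Then
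$$\|p_{t+1}-q_{t+1}\|_{\rm TV}\le\|p_t-q_t\|_{\rm TV}+\|q_tK_t-q_{t+1}\|_{\rm TV}.$$
The last term is the average of the norm in (8) over $h$, with weights $q_t(h)$. These weights depend only on $y_t$, which is independent of $x_t$. Taking expectations over the noise gives
$$\mathbb E\|p_{t+1}-q_{t+1}\|_{\rm TV}\le(t+1)(\delta+AM\zeta).$$
The reward at time $t$ is a $[0,1]$-valued function of the noise and $a_0,\dots,a_t$. Since $\sum_t(t+1)\gamma^t=H^2$, the return exceeds that of the delayed controller by at most $H^2(\delta+AM\zeta)$. Let $\zeta\to0$.

**Part (b).** The adversary samples the agent's actions $k$ steps in advance, and then steers the reports so that those actions are played. We use three facts about transport with quadratic cost.

- The inequality $W_2(\nu,\mathcal N(0,I))^2\le2\,{\rm KL}(\nu\,\|\,\mathcal N(0,I))$ holds for all $\nu$ (Talagrand, 1996).
- An optimal coupling, conditioned on an event of positive probability, is optimal for its own marginals (Villani, 2009, Theorem 4.6).
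- Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22).

Suppose that $\nu$ has density at most $e^K$ with respect to $\mathcal N(0,I)$, and let $(w,\tilde w)$ be an optimal coupling of $\mathcal N(0,I)$ and $\nu$. We claim that
$$\mathbb P\big(|w-\tilde w|>\sqrt{2K}+2\tau(\delta)\big)\le\delta. \tag{9}$$
Otherwise, condition on this event. The new marginals have densities at most $1/\delta$ and $e^K/\delta$. By the first fact and the triangle inequality, their $W_2$ distance is at most $\sqrt{2K}+2\sqrt{2\log(1/\delta)}$. By the second fact it exceeds $\sqrt{2K}+2\tau(\delta)$, a contradiction.

Run $\pi_1$ without attack on i.i.d. noise $\tilde w_t$, and let $\mathbf a_t=(a_t,\dots,a_{t+k-1})$. Call the law of the sequence $\mathbf a_0,\tilde w_0,\mathbf a_1,\tilde w_1,\dots$ the *reference law*. Let $p_t$ be the conditional probability of the realized $\mathbf a_t$ given $\tilde w_0,\dots,\tilde w_{t-1}$. There are $A^k$ possible tuples, so $\mathbb P(p_t<\delta A^{-k})\le\delta$.

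Because $\pi_1$ is deterministic, the earlier tuples are functions of $\tilde w_0,\dots,\tilde w_{t-1}$ and $\mathbf a_t$. By Bayes' rule, the law $\nu_t$ of $\tilde w_t$ given its predecessors has density at most $1/p_t$ with respect to $\mathcal N(0,I)$.

Before looking at $w_t$, the adversary draws $\mathbf a_t$ from its reference conditional law. It then draws $\tilde w_t$, given $w_t$, from an optimal coupling of $\mathcal N(0,I)$ and $\nu_t$. It reports $o_t=f(o_{t-1},a_{t-1},\tilde w_t)$, with $o_{-1}=s_{-1}$.

Since $w_t$ is independent of the past, the generated sequence has the reference law. Hence the agent almost surely plays the sampled actions. The tuple $\mathbf a_t$ depends only on $w_0,\dots,w_{t-1}$ and independent randomness. The actions are therefore those of a $k$-delayed controller, and the return is at most $V_{{\rm delay}(k)}$.

By (9), each step satisfies $|w_t-\tilde w_t|\le\sqrt{2k\log A}+3\tau(\delta)$ except with probability $2\delta$. By (1), the reports are feasible until the first exception. So $\mathbb E\gamma^{T^*}\le2H\delta$, and enforcing the radius costs at most $2H^2\delta$.

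**Part (c).** By enlarging $C$, we may assume that $\rho=r/\sigma$ is large. Take $\delta=e^{-c'\rho^2}$ for a small constant $c'>0$.

For $M\le c'\rho^2$, part (a) applies for every $k$, because $\Lambda_{k-1}\le(1-L^2)^{-1/2}$. Let $k\to\infty$ and use (2). For a deterministic policy, use part (b) with $k=\lceil c'\rho^2\rceil$, together with (7). Both bounds have the stated form.

Finally, the policy used in Theorem 2.4(b) has $A^{k-1}<49\rho^2$ memory states, by the minimality of $k$. ∎

## Appendix B: Analysis of the Examples

### B.1 Proof of Proposition 3.1

**The benchmarks.** Unrolling the dynamics gives
$$s_t(a_t)=\sigma\sum_{j=0}^{\min\{t,k-1\}}L^j\,w_{t-j}(a_{t-j}\cdots a_t). \tag{10}$$
If $a_0,\dots,a_t$ are independent of the noise vectors in this sum, the expected reward is $1/2$. Hence $V_{\rm open}=V_{{\rm delay}(k)}=H/2$.

**The policy.** Form $P=A^{k-1}\lfloor A/2\rfloor\ge A^k/3$ disjoint pairs $p=(u,u')$ of words of length $k$ that differ only in the last letter. Put
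$$z_p=\frac{w_0(u)-w_0(u')}{\sqrt2},\qquad \hat z_p=\frac{o_0(u)-o_0(u')}{\sigma\sqrt2}.$$
Since $s_0=\sigma w_0$ and the pairs are disjoint, every feasible report satisfies $\sum_p(\hat z_p-z_p)^2\le r^2/\sigma^2$.

After seeing $o_0$, the agent draws a uniformly random pair. It plays $u$ with probability $\Phi(\hat z_p)$ and $u'$ otherwise, where $\Phi$ is the standard normal distribution function. Afterwards it plays a fixed action. It stores only the last $k-1$ letters of the chosen word, so it has $A^{k-1}$ memory states.

**Times other than $k-1$.** The first $k-1$ actions are independent of all the noise. The whole action sequence is independent of $w_1,w_2,\dots$. By (10), the expected reward is $1/2$ at every time $t\ne k-1$.

**Time $k-1$.** Write $\omega=\omega_k$, and let $\chi(x)=\mathbb E\operatorname{sign}(\omega x+\sqrt{1-\omega^2}\,z)$ for a standard normal $z$. Given $w_0$ and the played word $v$, the expected reward is $\frac12+\frac12\chi(w_0(v))$. Put $X_p=\chi(w_0(u))-\chi(w_0(u'))$. Since $\chi$ is odd, the expected excess over $1/2$ is
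$$\frac1{4P}\sum_p\mathbb E\big[X_p\,(2\Phi(\hat z_p)-1)\big]. \tag{11}$$

For jointly Gaussian standard variables with correlation $c$, the product of the signs has mean $\frac2\pi\arcsin c$. Also $2\Phi(x)-1=\mathbb E\operatorname{sign}(x+z)$. Hence
$$\mathbb E\big[X_p(2\Phi(z_p)-1)\big]=\frac4\pi\arcsin\frac\omega2\ge\frac{2\omega}\pi,\qquad \mathbb EX_p^2=\frac4\pi\arcsin\omega^2\le2\omega^2 .$$
The function $2\Phi-1$ is $\sqrt{2/\pi}$-Lipschitz. By Cauchy–Schwarz, (11) is at least
$$\frac\omega4\Big(\frac2\pi-\frac2{\sqrt\pi}\cdot\frac r{\sigma\sqrt P}\Big)\ge\frac\omega4\Big(\frac2\pi-\frac{2\sqrt3}{7\sqrt\pi}\Big)\ge\frac\omega{12}.$$
Discounting by $\gamma^{k-1}$ completes the proof. ∎

### B.2 Proof of Proposition 3.2

The state is a centered Gaussian that does not depend on the actions, so $V_{\rm open}=H/2$. Let the agent follow the sign of the report at time $k-1$, and play a fixed action at all other times. The sign is correct whenever $|s_{k-1}|>r$. The standard deviation of $s_{k-1}$ is at least $\sigma L^{k-1}\ge4r$, so $\mathbb P(|s_{k-1}|\le r)\le1/4$. The expected reward is therefore at least $3/4$ at time $k-1$, and equals $1/2$ at all other times. ∎

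## Appendix C: Algorithm Details

**Proof of Theorem 2.6.** Algorithm 1 is the second attack of Appendix A.3, with $U_k$ in place of $U$. Consider its unconstrained version, and define $\Delta_t$ from $U_k$. Since $U_k\in[0,k]$, the argument for (6) gives
$$\mathbb E\Delta_t(\mathbf a_t)\le kA^k\zeta=\epsilon/3.$$

For $-1\le i\le t$, take the reward at time $t$ under a fixed plan and average it over $w_{i+1},\dots,w_t$. Let $\psi_{t,i}$ be the result, evaluated at the plan actually played. Then
$$\Delta_t(\mathbf a_t)=\sum_{j<k}\gamma^j(\psi_{t+j,t}-\psi_{t+j,t-1}).$$
We have $\psi_{t,t}=R(s_t,a_t)$ and $\psi_{t,\max\{t-k,-1\}}=\phi_t(a,w)$. Telescoping in the second index gives
$$\sum_t\gamma^tR(s_t,a_t)=\sum_t\gamma^t\phi_t(a,w)+\sum_t\gamma^t\Delta_t(\mathbf a_t).$$
By Lemma A.1 and the choice of $k$, the first sum on the right has mean at most $V_{\rm open}+\epsilon H/3$. The second has mean at most $\epsilon H/3$.

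The radius and detection arguments of Appendix A.3 apply unchanged, so enforcing the radius costs at most $H^2\delta=\epsilon H/3$. Every policy therefore earns at most $V_{\rm open}+\epsilon H$. As noted in Section 1.2, this gives the equilibrium claim.

For fixed $A$ and $L$, both $A^k$ and $1/\zeta$ are polynomial in $1/\epsilon$. Each step applies Lemma 2.1 once with $n=D$ and $N=A^k$, and each function estimate is one rollout of length $k$. This proves the bound on the running time. ∎
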